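\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ind}{{\mathbf 1}}

\title{Age of Gossip in Networks with \\ Dependent Views of a Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the version age of information (AoI) in a gossip network of $n$ nodes, of which $q$ sample a common source by Poisson processes of equal rate. Every sample is a new version. Khojastepour, Mortaheb and Ulukus introduced this model with independent sampling processes. We keep each process Poisson and independent of the links, and ask how much the version AoI depends on their joint law. On every strongly connected network, one common trigger, answered by the sensing nodes in a fixed order with vanishing delays, is within a factor $e/(e-1)$ of the best stationary joint law. On ring and line networks with fixed total sampling rate $\lambda_0$, fixed link rate $\eta$, and sensing nodes $O(n/q)$ apart, the least version AoI, averaged over the nodes, is $\frac{\lambda_0}{8\eta\ln^2 2}\frac nq\ln^+\frac{q^2}{n}+O(\frac nq)$, and the largest is $\Theta(\frac nq+q)$. Hence, the scaling is insensitive to dependence exactly when $q=O(\sqrt n)$. For $q=n$, the known order $\sqrt n$ can fall to $\log n$ or rise to $n$. In the fully connected network with $q=n$ and the usual rates, the known order $\log n$ falls to a constant, which we determine. On the ring and the line, the gain is paid for in time-based age, and we quantify this tradeoff.
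\end{abstract}

\section{Introduction}
Suppose that several sensors watch the same phenomenon and spread their readings through a network by gossip. The freshness of a node can be measured by the time since its reading was taken, which is the age of information (AoI) \cite{kaul}. It can also be measured by the number of newer readings that exist, which is the version AoI \cite{yates,abolhassani,bastopcu}.

For a single source node that serves $n$ gossiping nodes at a constant total rate, the version AoI is well understood. It is of order $\log n$ in the fully connected network \cite{yates}, $\sqrt n$ in the ring \cite{buyukates}, and $n^{1/3}$ in the grid \cite{grid,mm}. Maranzatto and Michelen \cite{mm} determined its order on all graphs of bounded degree through first passage percolation. Srivastava and Ulukus \cite{renewal} showed that the ring keeps the order $\sqrt n$ when version generation and gossip follow independent renewal processes. A constant age can be reached in the fully connected network by giving more of the gossip rate to fresher nodes \cite{asuman}.

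Khojastepour, Mortaheb and Ulukus \cite{views} replaced the source node by $q$ \emph{sensing nodes}, each sample of which is a new version. They recovered $O(\log n)$ for the fully connected network and $O(\sqrt n)$ for the ring, and observed that about $\sqrt n$ well-spread sensing nodes suffice on the ring. For simplicity, they took all Poisson point processes (PPPs) in the model to be independent.

In this paper, we ask how much this assumption matters. For instance, sensors that wake up on the same beacon, or react to the same physical event, may each sample as a PPP without being independent. Such dependence is invisible at any one sensing node, and the question does not arise with a single view. We therefore fix the network, the gossip protocol and the law of each sampling process, and vary only the joint law of these processes. For sensing nodes of equal rate, we obtain the following.

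(i) On every strongly connected network, a common trigger is within a factor $e/(e-1)$ of the best stationary joint law. It is asymptotically optimal if each node samples rarely compared with the time needed to cross the network (Proposition~\ref{prop:general}).

(ii) On the ring and the line, with constant total sampling rate, constant link rate and sensing nodes $O(n/q)$ apart, we find the orders of the least and the largest version AoI for every $q$. We also find the leading constant of the least one when $q/\sqrt n\to\infty$ (Proposition~\ref{prop:ring}). The number $\sqrt n$ singled out in \cite{views} turns out to be the threshold above which dependence matters.

(iii) If all nodes sense, at constant total rate, a common trigger gives every node $O(\log n)$ on every strongly connected network with link rates bounded below. It gives $O(1)$ on the square grid (Proposition~\ref{prop:log}). We also find the asymptotic optimum of the fully connected network for every $q$ (Proposition~\ref{prop:full}).

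(iv) Under independent sampling, version AoI and time-based AoI determine each other. Under dependent sampling on the ring or the line, they compete (Proposition~\ref{prop:trade}). The gains above are thus gains in version AoI only.

Section~\ref{sec:prelim} describes the model. Sections~\ref{sec:deriv} and~\ref{sec:general} treat general networks, Sections~\ref{sec:ring}--\ref{sec:full} treat ring, line and fully connected networks, and Section~\ref{sec:time} compares the two notions of age.

\section{Preliminaries}\label{sec:prelim}
The nodes are $[n]=\{1,\ldots,n\}$, with $n\ge2$. Node $j$ sends its packet to node $i$ at the times of a PPP$(\lambda_{ji})$. The link processes are independent, and the links of positive rate form a strongly connected graph. A set $I$ of $q$ nodes samples the source, each at rate $\lambda=\lambda_0/q$. As in \cite{views}, every node keeps the latest sample that it has taken or received. All processes run on the whole real line.

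A \emph{coupling} is a joint law of the $q$ sampling processes under which each is a PPP$(\lambda)$, they are jointly stationary, and no two samples are simultaneous. Sampling is always independent of the links. We list the sampling times as $\cdots<s_m<s_{m+1}<\cdots$, and denote by $j_m$ the node that takes sample $m$.

The version AoI $X_i(t)$ is the number of samples taken by time $t$ that are later than the one held by node $i$. We fix a probability vector $w$ on $[n]$ and study
\[
v=\sum_i w_i\,\E[X_i(0)].
\]
This covers both a single node and the network average. The infimum and supremum of $v$ over all couplings are $v_{\min}$ and $v_{\max}$.

We describe the links by looking backward in time, as in \cite{mm}. Let $T_{j,i}$ be the least $u\ge0$ such that a packet placed at $j$ at time $-u$ can reach $i$ by time $0$ along link activations. At time $0$, node $i$ holds the latest sample $m$ with $s_m+T_{j_m,i}\le0$. For a nonempty $S\subset[n]$, let $T_{S,i}=\min_{j\in S}T_{j,i}$.

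By stationarity, $T_{S,i}$ has the law of the time at which a rumor, started from all of $S$ at time $0$, reaches $i$. In particular, $\E[T_{S,i}]\le r/\eta$ if a path of $r$ links, each of rate at least $\eta$, leads from $S$ to $i$. From now on, we draw $i$ from $w$ independently of everything else and write $X$, $T_j$ and $T_S$, so that $v=\E[X]$. The vector $T=(T_j)$ is independent of the sampling. We write $x^+=\max(x,0)$ and $\ln^+x=(\ln x)^+$.

\section{Main Result}
A general coupling is not Markovian, so the recursion of \cite{yates,views} does not apply. We instead charge each sample for the time during which it is counted in the age, as in Little's law. The standard facts on point processes that we use can be found in \cite{bb,lp}.

\subsection{Derivation of Average AoI}\label{sec:deriv}
Define the delay of sample $m$ by
\begin{align}\label{eq:D}
D_m=\min_{l\ge m}\,(s_l-s_m+T_{j_l}).
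\end{align}
A sample with $s_m\le0$ is counted in $X$ exactly when $s_l+T_{j_l}>0$ for all $l\ge m$, that is, when $-s_m<D_m$.

Let $f_m(u)\ge0$ be a function of $u$, of $T$, and of the sampling pattern as seen from sample $m$. Campbell's formula for stationary point processes, applied conditionally on $T$, states that
\begin{align}\label{eq:campbell}
\E\sum_{s_m\le0}f_m(-s_m)=\E\sum_{0\le s_m<1}\int_0^\infty f_m(u)\,du .
\end{align}
Taking $f_m(u)=\ind\{u<D_m\}$ gives
\begin{align}\label{eq:little}
v=\E\sum_{0\le s_m<1}D_m .
\end{align}
Since $T_I\le D_m\le T_{j_m}$, the age $v$ lies between $\lambda_0\E[T_I]$ and $\lambda\sum_{j\in I}\E[T_j]$.

For another upper bound, condition on $T$ and choose $j\in I$ with $T_j=T_I$. The last sample of $j$ before $-T_I$ is taken at a time $-T_I-a$, where $a$ is exponential with rate $\lambda$. Then $X$ is at most the number of samples in $(-T_I-a,0]$. The interval $[-T_I,0]$ contains $\lambda_0T_I$ samples on average.

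Going backward from $-T_I$, cut time into blocks of length $1/\lambda$, numbered $r=0,1,\ldots$. Block $r$ matters only if $\lambda a>r$, which has probability $e^{-r}$. The number of samples of one node in one block has second moment $2$. By the Cauchy--Schwarz inequality, each sensing node adds at most $\sum_{r\ge0}\sqrt{2e^{-r}}<4$ on average, whatever the coupling.

We next define the \emph{common trigger}, a coupling of the common shock type \cite{mo}. Triggers occur as a PPP$(\lambda)$. Each trigger independently receives an order $\pi=(\pi_1,\ldots,\pi_q)$ of $I$ from a given law, which may be deterministic. After a trigger at time $t$, node $\pi_k$ samples at time $t+\epsilon(q-k)/q$, where $\epsilon>0$. Thus, the set $S_k=\{\pi_1,\ldots,\pi_k\}$ takes the $k$ latest samples of the burst. Independent displacements preserve a homogeneous PPP, so this is a coupling.

By \eqref{eq:little} and Mecke's formula, $v=\lambda\sum_k\E[D^{(k)}]$, where $D^{(k)}$ is the delay of the sample of $\pi_k$ for a trigger added at time $0$. The first trigger after time $\epsilon$ occurs at $\epsilon+G'$, where $G'$ is exponential with rate $\lambda$. Using these two bursts in \eqref{eq:D},
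\[
D^{(k)}\le\min(T_{S_k},T_I+G')+2\epsilon .
\]
Conversely, with probability $e^{-\lambda\epsilon}$ there is no trigger in $[-\epsilon,0)$. In that case, every sample in \eqref{eq:D} is either taken by $S_k$ or taken no earlier than the first positive trigger time $G$. This gives $D^{(k)}\ge\min(T_{S_k},T_I+G)-\epsilon$. Letting $\epsilon\to0$, we arrive at the following statement.

\begin{proposition}\label{prop:basic}
Every coupling satisfies
\begin{align}\label{eq:universal}
\lambda_0\E[T_I]\le v\le\min\Big\{\lambda_0\E[T_I]+4q,\ \lambda\sum_{j\in I}\E[T_j]\Big\}.
\end{align}
As $\epsilon\to0$, the version AoI of the common trigger tends to
\begin{align}\label{eq:trigger}
v_{\rm tr}=\lambda\sum_{k=1}^q\E\big[\min(T_{S_k},T_I+G)\big],
\end{align}
where $G$ is exponential with rate $\lambda$, and $G$, $\pi$, $T$ are independent. For every $\epsilon>0$, it is at most $v_{\rm tr}+2\lambda_0\epsilon$.
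\end{proposition}

\begin{example}
Take two sensing nodes joined in both directions at rate $\eta$, with $w$ uniform. Independent sampling gives $v=\lambda/(\lambda+\eta)$ by \cite[Prop.~1]{views}. In \eqref{eq:trigger}, the only nonzero contribution comes from $k=1$ and $i=\pi_2$. Hence, $v_{\rm tr}=\frac12\lambda/(\lambda+\eta)$, and the common trigger halves the age.
\end{example}

\subsection{General Network}\label{sec:general}
We now compare the common trigger with all other couplings. For $0<L\le\infty$, define
\[
c_L(S)=\E[\min(T_S,T_I+L)],\quad C(L)=\min_\pi\sum_{k=1}^q c_L(S_k).
\]
The quantity $C(L)$ involves only the links. It is an ordering cost of the kind studied in min-sum set cover \cite{flt} and the online median problem \cite{mp}. Let $v^\star$ be the least value of \eqref{eq:trigger} over deterministic orders. Jensen's inequality in $G$ gives $v^\star\le\lambda C(1/\lambda)$.

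For the converse, fix any coupling. Let $A_m(u)$ be the set of nodes that sample during $[s_m,s_m+u]$. The main step is that, for every finite $L>0$,
\begin{align}\label{eq:window}
\frac1L\int_0^L\min(T_{A_m(u)},T_I+L)\,du\le D_m .
\end{align}
To see this, let $l$ attain the minimum in \eqref{eq:D}. For $u\ge s_l-s_m$, we have $j_l\in A_m(u)$, so the integrand is at most $T_{j_l}$. For smaller $u$, it is at most $T_{j_l}+L$. Its average is therefore at most $T_{j_l}+s_l-s_m=D_m$.

We may use a different length $L_m$ for each sample, provided that it is a function of the sampling pattern as seen from that sample. Insert \eqref{eq:window} in \eqref{eq:little}, apply \eqref{eq:campbell} from right to left, and average over $T$. This gives
\begin{align}\label{eq:transport}
v\ge\E\sum_{m:\,0\le-s_m<L_m}\frac{c_{L_m}(A_m(-s_m))}{L_m}.
\end{align}
Let $-a_j$ be the time of the last sample of $j$ before time $0$, and let $R_k$ be the set of the $k$ sensing nodes with the smallest $a_j$. If $m$ is the last sample of the $k$th of these nodes, then $A_m(-s_m)=R_k$. We keep only such samples in \eqref{eq:transport}, and make two choices of $L_m$.

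The first choice is for use on the ring. Fix $j\in I$, and cut time into the intervals $[s,s')$ between consecutive samples of $j$. Let $L_m$ be the length of the interval that contains $s_m$, and $g_j$ the length of the one that contains $0$. Let $r_j$ be the rank of $a_j$ in increasing order. The last samples of the nodes in $R_{r_j}$ lie in $[-a_j,0]$, so they have $L_m=g_j>-s_m$. Hence,
\begin{align}\label{eq:gapbound}
v\ge\E\bigg[\frac1{g_j}\sum_{k=1}^{r_j}c_{g_j}(R_k)\bigg],\qquad j\in I.
\end{align}

The second choice is a constant $L_m=L$. Let $N_L$ be the number of sensing nodes with $a_j<L$. Since $c_L(R_k)$ is nonincreasing in $k$,
\[
\sum_{k=1}^{N_L}c_L(R_k)\ge\frac{N_L}{q}\sum_{k=1}^{q}c_L(R_k)\ge\frac{N_L}{q}\,C(L).
\]
The mean $\E[N_L]=q(1-e^{-\lambda L})$ does not depend on the coupling. Therefore,
\begin{align}\label{eq:lower}
v\ge\frac{1-e^{-\lambda L}}{L}\,C(L).
\end{align}
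At $L=1/\lambda$, this matches the bound on $v^\star$ up to the factor $1-1/e$.

Shorter windows can do better. Let $\tau=\max_{j\in I,\,i\in[n]}\E[T_{j,i}]$. A rumor started from $S\subset I$ still occupies $S$ at time $L$, and the links are memoryless. Together with Markov's inequality, this gives
\[
\E[(T_{S,i}-L)^+]\le\Pr(T_{S,i}>L)\,\E[T_{S,i}]\le\frac\tau L\,\E[T_{S,i}].
\]
Since $c_L(S)\ge\E[\min(T_S,L)]$, we get $C(L)\ge(1-\tau/L)C(\infty)$. Take $L=\sqrt{2\tau/\lambda}$ and use $1-e^{-x}\ge x-x^2/2$ in \eqref{eq:lower}. If $2\lambda\tau<1$, the result is $v\ge(1-\sqrt{\lambda\tau/2})^2\lambda C(\infty)$. If $2\lambda\tau\ge1$, the lower bound in \eqref{eq:sharp} below is trivial. We have proved the following.

\begin{proposition}\label{prop:general}
For every strongly connected network, every set of sensing nodes of equal rate $\lambda$, and every $w$,
\begin{align}
(1-e^{-1})\,\lambda C(1/\lambda)&\le v_{\min}\le v^\star\le\lambda C(1/\lambda),\\
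(1-\sqrt{2\lambda\tau})\,\lambda C(\infty)&\le v_{\min}\le v^\star\le\lambda C(\infty).\label{eq:sharp}
\end{align}
In particular, $v^\star\le\frac{e}{e-1}v_{\min}$, and $v^\star=(1+o(1))v_{\min}$ along any sequence of networks with $\lambda\tau\to0$.
\end{proposition}

Even an order that is not designed for the network can change the scaling. Let $I=[n]$, let every link have rate at least $\eta$, and let $\pi$ be uniformly random. Fix a node $i$, and let $n_r$ be the number of nodes that can reach $i$ in at most $r$ hops. On average, $(n-n_r)/(n_r+1)$ nodes precede all of these in $\pi$. This is the mean number of $k$ for which $S_k$ is more than $r$ hops from $i$. Summing over $r$,
\begin{align}\label{eq:random}
\lambda\sum_{k=1}^n\E[T_{S_k,i}]\le\frac{\lambda}{\eta}\sum_{r\ge0}\frac{n-n_r}{n_r+1}\le\frac{\lambda_0}{\eta}\sum_{r:\,n_r<n}\frac1{n_r+1}.
\end{align}
As long as $n_r<n$, we have $n_r\ge r+1$ in any network, and $n_r=\Omega(r^2)$ in the square grid. By \eqref{eq:trigger}, this yields the next result.

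\begin{proposition}\label{prop:log}
Suppose that all nodes sense and all links have rate at least $\eta$. The common trigger with a uniformly random order gives $v_{\rm tr}\le(\lambda_0/\eta)\ln n$ at every node of every strongly connected network, and $v_{\rm tr}=O(\lambda_0/\eta)$ at every node of the square grid.
\end{proposition}

In the rest of the paper, $w$ is uniform and $n$ is large.

\subsection{Ring Network}\label{sec:ring}
Here and in the next subsection, neighbors update each other at rate $\eta$ in each direction. The rates $\lambda_0$ and $\eta$ are fixed, and $1\le q\le n$ is arbitrary. Following \cite{views}, let $d$ be the largest number of consecutive non-sensing nodes. We assume $d+1\le Kn/q$ for a fixed $K$. Implicit constants depend only on $\lambda_0$, $\eta$ and $K$. Set
\[
\kappa=\frac1{2\ln^22},\qquad \beta=\frac{\kappa\lambda n}{4\eta}=\frac{\lambda_0}{8\eta\ln^22}\,\frac nq .
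\]
Closing a line into a ring can only decrease $T$ and $X$. It is thus enough to prove lower bounds on the ring and upper bounds on the line.

We start with an auxiliary inequality. For a sequence of points on a circle of length one, with repetitions allowed, let $Q_k$ be the sum of the squared lengths of the arcs cut by the first $k$ points. Then, for $1\le M\le N$,
\begin{align}\label{eq:squares}
\sum_{k=M+1}^{N}Q_k\ge\kappa\ln\frac NM-MQ_M-\kappa .
\end{align}
This is a mean-square analogue of the bound of de Bruijn and Erd\H{o}s on the longest arc \cite{dbe}; see also \cite{ramshaw,bc}. We use it only as a tool, and prove it through entropy, a familiar device in interval splitting \cite{slud}.

Let $H_k$ be the entropy, in nats, of the arc lengths after $k$ points. Suppose that point $k+1$ splits an arc of length $\ell$ in proportions $p$ and $1-p$. Then $\delta_k=Q_k-Q_{k+1}=2p(1-p)\ell^2$, and $H_{k+1}-H_k=\ell h(p)$, where $h$ is the binary entropy. The inequality $h(p)\le2\ln2\sqrt{p(1-p)}$ \cite{lin} gives
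\[
2\kappa(H_{k+1}-H_k)\le2\sqrt{\kappa\delta_k}\le k\delta_k+\kappa/k .
\]
Sum over $M\le k<N$, and put $z=NQ_N$. We obtain
\[
2\kappa(H_N-H_M)\le MQ_M-z+\!\!\sum_{k=M+1}^N\!\!Q_k+\kappa+\kappa\ln\frac NM .
\]
Here $H_M\le\ln M$, and $H_N\ge-\ln Q_N=\ln N-\ln z$ by Jensen's inequality. Also, $z\ge2\kappa\ln z$ because $2\kappa<e$. This proves \eqref{eq:squares}.

Now let a set $S$ of nodes cut the ring into arcs of $\ell_1,\ell_2,\ldots$ links, and put $Q(S)=\sum_b(\ell_b/n)^2$. A rumor from $S$ enters each arc from both ends at rate $\eta$. At time $t$, the mean number of uninformed nodes in arc $b$ is therefore at least $(\ell_b-1-2\eta t)^+$. If $\ell_b-1\le2\eta L$ for all $b$, integration over $0\le t\le L$ gives
\begin{align}\label{eq:arcs}
\E[\min(T_S,L)]\ge\frac1{4\eta n}\sum_b(\ell_b-1)^2\ge\frac{nQ(S)-2}{4\eta}.
\end{align}

The sets $R_k$ may leave longer arcs, so we enlarge them. Given $L$, let $\ell_0=\min(n,1+\lfloor2\eta L\rfloor)$. Choose a set $Z$ of $M=\lceil n/\ell_0\rceil$ nodes whose arcs have at most $\ell_0$ links. Then $M\le1+n/(2\eta L)$ and $MQ(Z)\le M\ell_0/n\le2$.

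We have $c_L(R_k)\ge\E[\min(T_{Z\cup R_k},L)]$, and \eqref{eq:arcs} applies to $Z\cup R_k$. Use \eqref{eq:squares} for the sequence that lists $Z$ and then the sensing nodes by increasing $a_j$. For every $1\le r\le q$, this gives
\[
\sum_{k=1}^rc_L(R_k)\ge\frac n{4\eta}\Big[\kappa\ln r-\kappa\ln\Big(1+\frac n{2\eta L}\Big)-6\Big].
\]

We insert this in \eqref{eq:gapbound} and average over a uniformly random $J\in I$. Under every coupling, $r_J$ is uniform on $[q]$, and $Y=\lambda g_J$ has density $ye^{-y}$. In particular, $\E[1/Y]=1$, so
\begin{align*}
\frac v\beta\ge{}&\ln q-\E\Big[\frac1Y\ln\frac q{r_J}\Big]\\
&-\E\Big[\frac1Y\ln\Big(1+\frac{\lambda n}{2\eta Y}\Big)\Big]-\frac6\kappa .
\end{align*}
The joint law of $Y$ and $r_J$ is unknown. However, $\E[Y^{-3/2}]=\sqrt\pi$ and $\E[\ln^3(q/r_J)]\le\int_0^1\ln^3(1/x)\,dx=6$. By H\"older's inequality, the first expectation is at most $(6\pi)^{1/3}$. The second is at most
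\[
\ln\Big(1+\frac{\lambda n}{2\eta}\Big)+\int_0^\infty e^{-y}\ln\Big(1+\frac1y\Big)dy=\ln\frac nq+O(1).
\]
Consequently, every coupling satisfies
\begin{align}\label{eq:ringlower}
v\ge\beta\ln^+\frac{q^2}n-O\Big(\frac nq\Big).
\end{align}

Next, use \eqref{eq:universal}, the first inequality of \eqref{eq:arcs} with $S=I$ and $L=\infty$, and the Cauchy--Schwarz inequality. They give $v\ge\lambda_0(n-q)^2/(4\eta nq)$. This bound for $q\le n/2$, and \eqref{eq:ringlower} for $q>n/2$, show that $v_{\min}=\Omega(n/q)$.

Finally, we construct a bad coupling. Some set $W$ of $\lceil n/2\rceil$ consecutive nodes contains at least $q/2$ sensing nodes. Use a common trigger whose order lists these first, so that $T_{S_k}\ge T_W$ for $k\le\lceil q/2\rceil$. With $t=q/(24\eta)$,
\[
\Pr(T_W>t)\ge\frac{\lfloor n/2\rfloor-2\eta t}{n}\ge\frac14,
\]
and $\Pr(G>t)=e^{-\lambda_0/(24\eta)}$. By \eqref{eq:trigger},
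\[
v_{\max}\ge\tfrac18\lambda_0\,t\,e^{-\lambda_0/(24\eta)}=\Omega(q).
\]

\subsection{Line Network}\label{sec:line}
Place node $i$ at position $i$ of the segment $[0,n]$. Every point of the segment is within $d+1$ of a sensing node. Hence, $\E[T_{I,i}]\le(d+1)/\eta$, and \eqref{eq:universal} gives $O(n/q+q)$ at every node under every coupling.

To match \eqref{eq:ringlower}, we use the sequence $x_k=\log_2(2k-1)\bmod1$ of \cite{dbe}. For each odd number up to $2k-1$, exactly one of its multiples by a power of two lies in $\{k,\ldots,2k-1\}$. The first $k$ points are therefore $\log_2m\bmod1$ for $k\le m<2k$. Since $\ln^2(1+1/m)\le\int_m^{m+1}x^{-2}dx$, they satisfy
\[
Q_k=\sum_{m=k}^{2k-1}\log_2^2\Big(1+\frac1m\Big)\le\frac\kappa k .
\]

Let $U$ be uniform on $[0,1)$, and let $y_k$ be $n$ times the fractional part of $x_k+U$. Replace each entry of the list $0,n,y_1,\ldots,y_q$ by a nearest sensing node, delete repetitions, and append the unused sensing nodes. This defines a random order $\pi$.

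Fix a node $i$. Its distance along the segment to $\{0,n,y_1,\ldots,y_k\}$ is at most its distance to $\{y_1,\ldots,y_k\}$ on the circle of length $n$. The mean of the latter is $nQ_k/4$. Thus, for $1\le k\le q-2$,
\[
\lambda\E[T_{S_{k+2},i}]\le\frac{\lambda(d+1)}\eta+\frac\beta k .
\]
Each term of \eqref{eq:trigger} is also at most $\lambda\E[T_{I,i}+G]\le\lambda(d+1)/\eta+1$. At node $i$, we therefore have
\begin{align*}
v_{\rm tr}&\le\frac{\lambda_0(d+1)}\eta+2+\int_0^q\min\Big(1,\frac\beta x\Big)dx\\
&\le\frac{\lambda_0(d+1)}\eta+2+\beta+\beta\ln^+\frac q\beta .
\end{align*}
The last expression is $\beta\ln^+(q^2/n)+O(n/q)$. Together with Section~\ref{sec:ring}, this proves the following.

\begin{proposition}\label{prop:ring}
Fix $\lambda_0$, $\eta$ and $K$. On the ring and on the line, uniformly over $1\le q\le n$ and over placements with $d+1\le Kn/q$,
\begin{align}
v_{\min}&=\frac{\lambda_0}{8\eta\ln^22}\,\frac nq\ln^+\frac{q^2}n+O\Big(\frac nq\Big),\\
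v_{\min}&=\Omega\Big(\frac nq\Big),\qquad v_{\max}=\Theta\Big(\frac nq+q\Big).
\end{align}
One common trigger attains the upper bound on $v_{\min}$ at all nodes simultaneously.
\end{proposition}

We draw two consequences. First, $v_{\max}/v_{\min}$ is bounded if and only if $q=O(\sqrt n)$. In particular, the guarantee $O(\sqrt n)$ of \cite{views} for $q=\Theta(\sqrt n)$ holds under every coupling, whereas the same guarantee for $q=n$ does not. Second, with the parameters $q=n$ and $\eta=\lambda_0/2$ of \cite{views}, the optimum is $\ln n/(4\ln^22)+O(1)$, or about $0.52\ln n$. A common trigger with a bad order gives $\Theta(n)$. The two extremes differ only in the order of the samples within a burst.

\subsection{Fully Connected Network}\label{sec:full}
Let every link have rate $\eta_0/n$, with $\lambda_0$ and $\eta_0$ fixed. A rumor that occupies $m$ nodes waits for a mean time $n/(\eta_0m(n-m))$ before it spreads. During this time, a fraction $(n-m)/n$ of the nodes is uninformed. Hence, $c_\infty(S)=\eta_0^{-1}\sum_{m=|S|}^{n-1}1/m$, and
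\[
\lambda C(\infty)=\frac{\lambda_0}{\eta_0}\Big(\frac{q-1}q+\sum_{m=q}^{n-1}\frac1m\Big).
\]
The expression in parentheses lies between $1-1/q+\ln(n/q)$ and $1+\ln(n/q)$. By symmetry, $\tau=\frac n{n-1}c_\infty(\{j\})=O(\log n)$.

If $q\ge\ln^2n$, then $\lambda\tau\to0$, and \eqref{eq:sharp} determines $v_{\min}$ asymptotically. If $q<\ln^2n$, then \eqref{eq:universal} gives $v_{\min}\ge(\lambda_0/\eta_0)\ln(n/q)$, which is asymptotic to the upper bound $\lambda C(\infty)$. The two cases give the following.

\begin{proposition}\label{prop:full}
In the fully connected network with link rates $\eta_0/n$ and fixed $\lambda_0,\eta_0$, uniformly over $1\le q\le n$,
\begin{align}
v_{\min}=(1+o(1))\,\frac{\lambda_0}{\eta_0}\Big(1+\ln\frac nq\Big).
\end{align}
\end{proposition}

For $q=n$ and $\lambda_0=\eta_0$, the optimum tends to $1$. Independent sampling gives $\sum_{m<n}1/m-(n-1)/n$ \cite{views}, while \eqref{eq:universal} gives $v_{\max}\le\sum_{m<n}1/m$. In this network, independent sampling is thus within one version of the \emph{worst} coupling.

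\subsection{Version Age and Time Age}\label{sec:time}
Let $\Delta$ be the mean time since the sample held by a uniformly random node was taken. Under independent sampling, the samples read backward from time $0$ form a PPP$(\lambda_0)$ with independent labels. Given $T$, the held sample occurs at a stopping time and is the $(X+1)$th point. Wald's identity gives $v+1=\lambda_0\Delta$.

Consider now any coupling on the ring or the line, and condition on the sampling. For $r\ge0$, let $u_r$ be the time age of the $(r+1)$th latest sample, and let $p_r$ be the conditional probability that $X=r$. That sample has reached at most $1+2\eta u_r$ nodes on average, so $np_r\le1+2\eta u_r$. Multiplying by $p_r$, summing, and using Jensen's inequality,
\[
1+2\eta\Delta\ge n\,\E\sum_rp_r^2\ge n\sum_r\Pr(X=r)^2 .
\]
The last sum equals $\int f^2$ for the density $f(x)=\Pr(X=\lfloor x\rfloor)$ on $[0,\infty)$, whose mean is $\mu=v+\frac12$. By the Cauchy--Schwarz inequality,
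\[
2\mu\le\int_0^\infty f(x)(3\mu-x)^+dx\le\Big(9\mu^3\int f^2\Big)^{1/2}.
\]
Hence, $\int f^2\ge4/(9\mu)$, which gives \eqref{eq:product} below.

For a matching construction, let $q=n$ and $1/n\le\rho\le1$. Superpose independent PPP$(\rho\lambda)$ background samples at all nodes and a common trigger of rate $(1-\rho)\lambda$, with a uniformly random order and $\epsilon=1$. Each node still samples as a PPP$(\lambda)$.

Let $B=\E[\min_j(E_j+T_j)]$, where the $E_j$ are independent exponentials with rate $\rho\lambda$. Looking backward from $-T_j$ at each node $j$ shows that $\Delta\le B$. Looking forward in \eqref{eq:D} shows that a background sample has mean delay at most $B$. Among the $m=\lceil\sqrt{n/\rho}\,\rceil\le n$ nodes nearest to $i$, choose the one with the least $E_j$. This gives
\[
B\le\frac1{\rho\lambda m}+\frac m\eta\le K'\sqrt{n/\rho},\qquad K'=\frac1{\lambda_0}+\frac2\eta .
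\]

The background samples contribute at most $\rho\lambda_0B=O(\sqrt{\rho n})$ to \eqref{eq:little}. The triggered sample of $\pi_k$ has delay at most $T_{S_k}+1$, so the triggered samples contribute $O(\log n)$ by \eqref{eq:random}. Given $\theta\ge K'\sqrt n$, take $\rho=\max(1/n,K'^2n/\theta^2)$. Then $\Delta\le\theta$ and $v=O(n/\theta+\log n)$. The matching lower bound follows from \eqref{eq:ringlower} and the inequality just derived.

\begin{proposition}\label{prop:trade}
On the ring and on the line, every coupling of any set of sensing nodes satisfies
\begin{align}\label{eq:product}
\Big(v+\frac12\Big)(1+2\eta\Delta)\ge\frac{4n}9 .
\end{align}
If $q=n$, the rates $\lambda_0,\eta$ are fixed, and $\theta\ge K'\sqrt n$, then the infimum of $v$ over couplings with $\Delta\le\theta$ is $\Theta(n/\theta+\log n)$.
\end{proposition}

Combined with $v+1=\lambda_0\Delta$, inequality \eqref{eq:product} shows that no number or placement of independent views achieves $v=o(\sqrt n)$ at these rates. Dependent views can achieve it, but only with $\Delta/\sqrt n\to\infty$. A designer who allows dependent views should therefore not use the version AoI as a proxy for the time age.

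\section{Conclusion}
We showed that, with multiple views of equal rate, the joint law of the sampling processes can change the order of the version AoI. A common trigger is within a factor $e/(e-1)$ of optimal on every strongly connected network. We determined the scaling of the optimum for ring, line and fully connected networks, and its cost in time age on the first two. We do not know whether the factor $e/(e-1)$ can be improved, and we have not treated unequal sampling rates.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. D. Yates, and M. Gruteser. Real-time status: How often should one update? In \emph{IEEE Infocom}, 2012.
\bibitem{yates} R. D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, 2021.
\bibitem{abolhassani} B. Abolhassani, J. Tadrous, A. Eryilmaz, and E. Yeh. Fresh caching for dynamic content. In \emph{IEEE Infocom}, 2021.
\bibitem{bastopcu} M. Bastopcu and S. Ulukus. Who should Google Scholar update more often? In \emph{IEEE Infocom}, 2020.
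\bibitem{buyukates} B. Buyukates, M. Bastopcu, and S. Ulukus. Age of gossip in networks with community structure. In \emph{IEEE SPAWC}, 2021.
\bibitem{grid} A. Srivastava and S. Ulukus. Age of gossip on a grid. In \emph{Allerton Conference}, 2023.
\bibitem{mm} T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710, 2024.
\bibitem{renewal} A. Srivastava and S. Ulukus. Age of gossip in ring networks with non-Poisson updates. arXiv:2605.05152, 2026.
\bibitem{asuman} P. Mitra and S. Ulukus. ASUMAN: Age sense updating multiple access in networks. In \emph{Allerton Conference}, 2022.
\bibitem{views} K. J. Khojastepour, M. Mortaheb, and S. Ulukus. Age of gossip in networks with multiple views of a source. arXiv:2409.16285, 2024.
\bibitem{bb} F. Baccelli and P. Br\'emaud. \emph{Elements of Queueing Theory}. Springer, 2nd edition, 2003.
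\bibitem{lp} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{mo} A. W. Marshall and I. Olkin. A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.}, 62:30--44, 1967.
\bibitem{flt} U. Feige, L. Lov\'asz, and P. Tetali. Approximating min sum set cover. \emph{Algorithmica}, 40:219--234, 2004.
\bibitem{mp} R. R. Mettu and C. G. Plaxton. The online median problem. \emph{SIAM J. Comput.}, 32:816--832, 2003.
\bibitem{dbe} N. G. de Bruijn and P. Erd\H{o}s. Sequences of points on a circle. \emph{Proc. Kon. Ned. Akad. Wetensch.}, 52:14--17, 1949.
\bibitem{ramshaw} L. Ramshaw. On the gap structure of sequences of points on a circle. \emph{Indag. Math. (Proceedings)}, 81:527--541, 1978.
\bibitem{bc} M. Boshernitzan and J. Chaika. The densest sequence in the unit circle. arXiv:0906.0045, 2009.
\bibitem{slud} E. Slud. Entropy and maximal spacings for random partitions. \emph{Z. Wahrsch. Verw. Gebiete}, 41:341--352, 1978.
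\bibitem{lin} J. Lin. Divergence measures based on the Shannon entropy. \emph{IEEE Trans. Inf. Theory}, 37:145--151, 1991.
\end{thebibliography}

\end{document}
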